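\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Counting Slots: A Short Proof of Near-Optimal Regret for Timing Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the timing bandit problem, an operator learns how often to refresh a system that degrades randomly with age. Lin, Su, Wang, and Chen introduced the problem and proved that their Balanced Consecutive Arm Elimination (\textsf{BCAE}) algorithm has regret $\tilde{O}(\sqrt{T})$ over $T$ slots. Their proof bounds the number of samples of each arm, partitions the $K$ arms into groups, and solves an optimization problem over pull counts in each group. We replace these steps by one deterministic count, which shows that the data behind every surviving arm grows in proportion to elapsed time, up to a factor of order $\log K$. Hoeffding's inequality and the sum $\sum_t t^{-1/2}$ then finish the proof. For the unchanged algorithm with bounded costs, we obtain regret $O(\sqrt{T\log K\log(KT)}+K\log K)$, with constants that imply the original bound for all parameter values. The same proof covers the optimism-enhanced variant \textsf{OE-BCAE} and removes the restriction on its window size.
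\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A deployed predictor or a cached sensor reading loses value as it ages, and refreshing it has a price. An operator who does not know the rate of decay must learn a good refresh interval while the system runs. Lin, Su, Wang, and Chen~\cite{lin2026timing} model this task as a \emph{timing bandit}. Pulling arm $k\in[K]$ means running for $k$ slots and then updating. The pull passes through all ages up to $k$, so it also supplies a sample of every shorter interval.

The main theorem of~\cite{lin2026timing} concerns their algorithm \textsf{BCAE}. Let $M$ bound the degradation cost of a slot, let $\bar C$ be the largest update cost, and write
\begin{equation}\label{eq:notation}
B\triangleq\bar C+M,\quad L\triangleq\log(\sqrt K\,T),\quad \lambda\triangleq\lceil\log_2K\rceil+1,
\end{equation}
where $\log$ is the natural logarithm. Their Theorem~8 states that the regret over $T$ slots satisfies
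\begin{equation}\label{eq:original}
R(T)\le(\log_2K+1)\left(6M\sqrt{LT}\cdot L_1+2K^2B\right),
\end{equation}
where $L_1\triangleq2+\log\frac{KB\sqrt T}{3M\sqrt L}$.

The original proof asks how often each arm can be pulled. This is delicate, because the arms share samples and their pulls have different lengths. We ask instead how bad the arm in use at slot $t$ can be. That question is familiar from the analysis of elimination algorithms~\cite{slivkins2019introduction,zhao2019}, and we show that it has a short answer for \textsf{BCAE}. Our \textbf{contributions} are the following.

$\rhd$ In Sec.~\ref{sec:analysis}, we show that at slot $t$ the estimate of every surviving arm rests on at least $(t-t_0)/\lambda$ observed costs, where $t_0=(\lambda+1)K$. The reason is that a super-round of size $N$ lasts at most $\lambda N/2$ slots and gives every survivor at least $N/2$ new observations.

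$\rhd$ From this count we deduce
\[
R(T)\le 8M\sqrt{\lambda LT}+(\lambda+4)KB,
\]
which implies~\eqref{eq:original}, constants included. The leading term is smaller by a factor of order $L_1\sqrt{\log K}$, and the additive term by a factor of order $K$. The only outside result we use is Hoeffding's inequality.

$\rhd$ In Sec.~\ref{sec:oe}, we obtain the same bound for \textsf{OE-BCAE} with $2\lambda$ in place of $\lambda$. It holds for every window size $w$, whereas Theorem~10 of~\cite{lin2026timing} assumes $w=O(\log K)$.

\section{Related Work}\label{sec:related}

\begin{table}[t]
\caption{The two analyses of \textsf{BCAE}. Constant factors are omitted in the last two rows.}
\label{tab:comparison}
\centering
\resizebox{\columnwidth}{!}{%
\begin{tabular}{@{}lcc@{}}
\toprule
 & \textbf{Lin et al.~\cite{lin2026timing}} & \textbf{This work}\\
\midrule
Rounding at the horizon & Lemma 2 & Lemma~\ref{lem:slots}\\
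Confidence bounds & Lemma 4 & Lemma~\ref{lem:gap}\\
Counting in a super-round & Lemma 5 & Lemma~\ref{lem:count}\\
Sample bound for each arm & Lemma 6 & not needed\\
Optimization over pull counts & Lemma 7 & not needed\\
Exchange argument & Lemma 11 & not needed\\
\midrule
Leading term & $M\sqrt{LT}\,L_1\log K$ & $M\sqrt{LT\log K}$\\
Additive term & $BK^2\log K$ & $BK\log K$\\
\bottomrule
\end{tabular}}
\end{table}

\textbf{Timing Bandit.}
The model, both algorithms, the confidence radius, and the idea of balancing the products $i\cdot m_i$ with dyadic anchors are due to Lin et al.~\cite{lin2026timing}. Theirs is the only earlier analysis of \textsf{BCAE} that we know of. It compares the confidence radii of pairs of arms and derives a gap-dependent bound on the samples of each arm. It then divides the arms into dyadic groups, splits each group by gap size, and maximizes the regret over all feasible pull counts. An exchange argument reduces this maximization to a linear program, whose value is estimated by a summation by parts. We keep their count of the samples gained in a super-round and compare it with the \emph{duration} of the super-round. This makes the later steps unnecessary; see Table~\ref{tab:comparison}.

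\textbf{Multi-armed Bandit.}
Arm elimination goes back to Even-Dar et al.~\cite{evendar2006}, and our Lemma~\ref{lem:gap} is the textbook clean-event argument~\cite[Sec.~1.3]{slivkins2019introduction}. The closest model for our proof is the distribution-independent bound of Zhao and Chen~\cite{zhao2019} for one-sided feedback. They bound the gap of every arm that survives to round $t$ and sum over $t$. In their setting, each pull takes one round and samples all surviving arms, so the sample count equals the elapsed time. Lemma~\ref{lem:count} is the substitute for that identity in the timing bandit. Weighing the length of a phase against the samples it produces is also standard for bandits with feedback graphs~\cite{cohen2016,lykouris2019}.

\textbf{Learning Update Intervals.}
Feedback from a long interval about shorter ones also arises in restart control~\cite{cayci2020} and block replacement~\cite{ganesaraman2026}. Tripathi and Modiano~\cite{tripathi2021} learn update schedules under adversarial age costs. These works study other cost models and other algorithms.

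\section{Model and Problem Formulation}\label{sec:model}

We use the model of~\cite{lin2026timing}. We take $K\ge2$, since the regret is zero when there is one arm.

\subsection{System Model}

Time consists of slots $1,\dots,T$. The system has age $1$ in the first slot and in each slot that follows an update. Otherwise its age grows by one per slot. Updates take place at the ends of slots, and an update is compulsory at age $K$.

\textbf{Degradation Cost.} A slot of age $a$ incurs an observed cost drawn, independently of the past, from an unknown distribution $f_a$ on $[0,M]$ with mean $\tilde g(a)$.

\textbf{Update Cost.} An update at age $a$ has a known cost $C(a)\in[0,\bar C]$.

\subsection{Benchmark and Performance Metric}

A period of $k$ slots that ends in an update has expected cost per slot
\begin{equation}
\mu_k\triangleq\frac{C(k)+\sum_{a=1}^k\tilde g(a)}{k}\in[0,B].
\end{equation}
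Fix a minimizer $k^*$ of $\mu_k$, and let $\Delta_k\triangleq\mu_k-\mu_{k^*}\in[0,B]$ be the \emph{gap} of $k$. Let $OPT(T)$ be the expected total cost of updating every $k^*$ slots, and let $ALG(T)$ be that of the learner. The regret is
\begin{equation}
R(T)\triangleq ALG(T)-OPT(T).
\end{equation}

\section{The Timing Bandit, Slot by Slot}\label{sec:mab}

To \emph{pull} arm $k$ is to run a fresh system for $k$ slots and then update it. If the observed degradation costs are $g(1),\dots,g(k)$, then for each $i\le k$ the quantity
\begin{equation}\label{eq:sample}
\frac{C(i)+g(1)+\dots+g(i)}{i}
\end{equation}
is a \emph{sample} of arm $i$. It has mean $\mu_i$ and contains $i$ independent observations. The last pull may be cut off by the horizon, in which case it has no update and gives no samples.

Let $I_t$ be the arm whose pull contains slot $t$. Up to rounding at the horizon, the regret is the sum of the gaps of these arms.

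\begin{lemma}[Regret per slot]\label{lem:slots}
Every learner that acts by pulling arms satisfies
\[
R(T)\le\mathbb E\Big[\sum_{t=1}^T\Delta_{I_t}\Big]+2KB.
\]
\end{lemma}

The proof is in Appendix~\ref{app:slots}.

\section{Algorithm and Regret Analysis}\label{sec:algorithm}

We first recall \textsf{BCAE}, then bound its regret, and finally treat its optimism-enhanced variant.

\subsection{The Algorithm of Lin et al.: \textsf{BCAE}}

The algorithm keeps a shrinking set $\mathcal A$ of \emph{active} arms. For each arm $i$ it stores the number $m_i$ of samples recorded, their average $\bar\mu_i$, and the confidence radius
\begin{equation}\label{eq:radius}
r_i\triangleq M\sqrt{\frac{L}{i\cdot m_i}}.
\end{equation}
Its pulls are grouped into \emph{super-rounds}. Each super-round has a \emph{size} $N$, which is a power of two, and follows a list $\Lambda_N$ of \emph{anchors}. The list consists of one copy of $N$, followed by $N/(2b)$ copies of $b$ for each power of two $b$ with $2\le b<N$, in decreasing order. For example,
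\[
\Lambda_1=(1),\quad\Lambda_2=(2),\quad\Lambda_{16}=(16,8,4,4,2,2,2,2).
\]

\begin{algorithm}[t]
\caption{\textsf{BCAE}~\cite{lin2026timing}}\label{alg:bcae}
\begin{algorithmic}[1]
\STATE Set $\mathcal A=[K]$ and call \textsc{Pull}$(K)$.
\WHILE{slots remain}
\STATE Start a super-round of size $N=2^{\lceil\log_2\max\mathcal A\rceil}$.
\FOR{each entry $b$ of $\Lambda_N$, in order}
\STATE If some active arm is at most $b$, call \textsc{Pull}$(\tilde i)$ with $\tilde i=\max\{i\in\mathcal A: i\le b\}$.\label{line:choose}
\ENDFOR
\ENDWHILE
\item[] \textbf{Procedure} \textsc{Pull}$(k)$:
\STATE Pull arm $k$. Halt if the horizon cuts the pull off.
\STATE Record the sample~\eqref{eq:sample} for each $i\in\mathcal A$ with $i\le k$.
\STATE Remove from $\mathcal A$ all $i$ with $\bar\mu_i-r_i>\min_{j\in\mathcal A}(\bar\mu_j+r_j)$.\label{line:test}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:bcae} makes the same decisions as Algorithm~1 of~\cite{lin2026timing}. Our $N$ is their $2^{\hat j}$, and $\Lambda_N$ unrolls their two loops over anchors. Their version stops recording samples once $\mathcal A=\{1\}$. This changes nothing, because Line~\ref{line:test} never removes the last active arm.

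\subsection{Regret Analysis}\label{sec:analysis}

We start with the usual guarantee of elimination: an arm survives only while its gap is within the confidence radii.

\begin{lemma}[Gaps of active arms]\label{lem:gap}
There is an event $\mathcal E$ of probability at least $1-2/T$ on which, at the start of every pull after the first, $k^*\in\mathcal A$ and
\[
\Delta_i\le2r_i+2r_{k^*}\quad\text{for all }i\in\mathcal A.
\]
\end{lemma}

The proof, in Appendix~\ref{app:gap}, is Hoeffding's inequality and a union bound. The next lemma is the key step. It holds on every run, whatever costs are observed.

\begin{lemma}[Observations keep pace with time]\label{lem:count}
Let $t_0\triangleq(\lambda+1)K$ and $t_0<t\le T$. At the start of the pull that contains slot $t$,
\[
i\cdot m_i\ge\frac{t-t_0}{\lambda}\quad\text{for all }i\in\mathcal A.
\]
\end{lemma}

The proof is in Appendix~\ref{app:count}. The entries of $\Lambda_N$ sum to at most $\lambda N/2$, which limits the duration of a super-round. At least $N/(2i)$ of them are $i$ or larger, and each of those gives a sample to an active arm $i$. The offset $t_0$ pays for the first pull and for the super-round in progress.

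Together, the two lemmas show that on $\mathcal E$ the arm in use at slot $t>t_0$ has gap at most $4M\sqrt{\lambda L/(t-t_0)}$. Summing over $t$ gives the theorem, as Appendix~\ref{app:main} spells out.

\begin{theorem}\label{thm:main}
For all $K\ge2$ and $T\ge1$, the regret of \textsf{BCAE} satisfies
\begin{equation}\label{eq:main}
R(T)\le8M\sqrt{\lambda LT}+(\lambda+4)KB.
\end{equation}
In particular, it satisfies~\eqref{eq:original}.
\end{theorem}

Up to logarithmic factors, the leading term matches the $\Omega(\sqrt T)$ lower bound of~\cite[Proposition~9]{lin2026timing}. That is a separate result, which we neither use nor reprove.

\begin{remark}
Lemma~5 of~\cite{lin2026timing} compares the products $i\cdot m_i$ of different arms to within a factor of two. Its proof treats their increments over a super-round, while the initial values $i\cdot m_i=i$ are not balanced in this way. We need only a lower bound on $i\cdot m_i$, so initial samples and other extra samples require no attention.
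\end{remark}

\subsection{The Optimism-Enhanced Variant: \textsf{OE-BCAE}}\label{sec:oe}

The algorithm \textsf{OE-BCAE} of~\cite{lin2026timing} has a window size $w$ and differs from \textsf{BCAE} only in Line~\ref{line:choose}. After finding $\tilde i$, it sets $l=2^{\lceil\log_2\tilde i\rceil}$ and pulls an arm $\hat i$ that minimizes $\bar\mu_i-r_i$ over
\[
\{\tilde i\}\cup\{i\in\mathcal A: l<i\le\min(l+w,2l)\}.
\]

\begin{theorem}\label{thm:oe}
For all $K\ge2$, $T\ge1$, and every window size $w$, the regret of \textsf{OE-BCAE} satisfies
\[
R(T)\le8M\sqrt{2\lambda LT}+(2\lambda+4)KB.
\]
\end{theorem}

The modified pull loses no samples and lasts at most twice its anchor. Appendix~\ref{app:oe} checks that nothing else about it matters.

\section{Conclusion}

The regret guarantee of \textsf{BCAE} follows from comparing the time that a super-round takes with the data that it gives each surviving arm. This comparison shortens the original proof, sharpens its bound, and covers \textsf{OE-BCAE} as well. It leaves the rule for choosing an arm within the window free, so other rules can be tried without a new analysis. We have not addressed whether a different confidence radius can remove the factor $\sqrt L$ from~\eqref{eq:main}.

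\appendix

\section{Proof of Lemma~\ref{lem:slots}}\label{app:slots}

\begin{proof}
Given the past, a complete pull of arm $k$ has expected cost $k\mu_k$, which is the sum of $\mu_{I_t}$ over its slots. A final pull that is cut off costs at most $KB$. Hence $ALG(T)\le\mathbb E[\sum_t\mu_{I_t}]+KB$. The complete periods of the benchmark cover at least $T-K$ slots, so $OPT(T)\ge T\mu_{k^*}-KB$. Subtracting gives the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\begin{proof}
Hoeffding's inequality~\cite{hoeffding1963} states that an average of $s$ independent random variables in $[0,M]$ differs from its mean by more than $M\sqrt{L/s}$ with probability at most $2e^{-2L}$. Here $2e^{-2L}=2/(KT^2)$.

Fix an arm $i$. Whether a pull records a sample of $i$ is settled before its costs are drawn. Without changing the law of the run, we may therefore draw $T$ independent vectors from $f_1\times\dots\times f_i$ in advance, and use them in turn for the first $i$ slots of these pulls. When $m_i=n$, the error $\bar\mu_i-\mu_i$ is the centered average of the $i\cdot n$ entries of the first $n$ vectors. Let $\mathcal E$ be the event that every estimate ever computed satisfies $|\bar\mu_i-\mu_i|\le r_i$. A union bound over $i\in[K]$ and $n\in[T]$ gives $\mathbf P(\mathcal E)\ge1-2/T$.

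On $\mathcal E$, Line~\ref{line:test} never removes $k^*$, since for all $j\in\mathcal A$,
\[
\bar\mu_{k^*}-r_{k^*}\le\mu_{k^*}\le\mu_j\le\bar\mu_j+r_j.
\]
An arm $i$ that is active at the start of a pull after the first has just passed the test in that line. Hence
\[
\mu_i-2r_i\le\bar\mu_i-r_i\le\bar\mu_{k^*}+r_{k^*}\le\mu_{k^*}+2r_{k^*}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
Consider a super-round of size $N$, so that $N\le2^{\lambda-1}<2K$.

\emph{(a) It lasts at most $\lambda N/2$ slots.}
No pull is longer than its anchor. For $N\ge2$, the anchors sum to
\[
N+(\log_2N-1)\frac N2\le\frac{\lambda N}2.
\]
For $N=1$, they sum to $1\le\lambda/2$.

\emph{(b) If it is completed with arm $i$ still active, then it raises $i\cdot m_i$ by at least $N/2$.}
We have $i\le N$, so there is a smallest anchor $b\ge i$, and $b\le2i$. The number of entries of $\Lambda_N$ that are at least $b$ is
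\[
1+\Big(1+2+\dots+\frac N{2b}\Big)=\frac Nb,
\]
where the bracket is empty if $b=N$. At each of these entries, $i$ takes part in the maximum in Line~\ref{line:choose}. The pulled arm is then at least $i$, so $i$ gains a sample. Thus $i\cdot m_i$ rises by at least $iN/b\ge N/2$.

Now let $S$ be the total size of the super-rounds that precede the one containing slot $t$. Arms never return to $\mathcal A$, so (b) gives $i\cdot m_i\ge S/2$ for every active $i$. The first pull takes $K$ slots. By (a), the preceding super-rounds take at most $\lambda S/2$ slots, and the current one at most $\lambda K$. Therefore
\[
t\le K+\lambda K+\lambda S/2\le t_0+\lambda\cdot i\cdot m_i.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
On $\mathcal E$, both $I_t$ and $k^*$ are active at the start of the pull that contains slot $t$. For $t>t_0$, Lemmas~\ref{lem:gap} and~\ref{lem:count} give
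\[
\Delta_{I_t}\le2r_{I_t}+2r_{k^*}\le4M\sqrt{\frac{\lambda L}{t-t_0}}.
\]
For $t\le t_0$, and for all $t$ if $\mathcal E$ fails, we use $\Delta_{I_t}\le B$. Since $\sum_{s=1}^Ts^{-1/2}\le2\sqrt T$, Lemma~\ref{lem:slots} yields
\[
R(T)\le8M\sqrt{\lambda LT}+t_0B+\frac2T\cdot TB+2KB.
\]
As $t_0=(\lambda+1)K$ and $2\le K$, this proves~\eqref{eq:main}.

To deduce~\eqref{eq:original}, put $x=\log_2K+1\ge2$, so that $\lambda\le x+1\le x^2$. From $B\ge M$ and $L\le\log(KT)\le KT/2$ we get
\[
L_1\ge2+\log\frac{\sqrt{2K}}3\ge2+\log\frac23>\frac43.
\]
Hence $8\sqrt\lambda\le6xL_1$. Also $\lambda+4\le x+5\le4x\le2Kx$. Each term of~\eqref{eq:main} is thus at most the corresponding term of~\eqref{eq:original}.
\end{proof}

\section{Proof of Theorem~\ref{thm:oe}}\label{app:oe}

\begin{proof}
Lemmas~\ref{lem:slots} and~\ref{lem:gap} do not depend on which arm Line~\ref{line:choose} selects. An anchor $b$ is a power of two with $b\ge\tilde i$, so $l\le b$. The arm $\hat i$ pulled at this anchor is therefore active and satisfies $\tilde i\le\hat i\le2b$. The lower bound preserves step (b) of Appendix~\ref{app:count}, and the upper bound gives step (a) with duration at most $\lambda N$. So Lemma~\ref{lem:count}, and with it the proof of~\eqref{eq:main}, holds with $2\lambda$ in place of $\lambda$ and $t_0=(2\lambda+1)K$.
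\end{proof}

\end{document}
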